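# Maximum chi-square tests of independence are consistent exactly when the partition size is not 1 modulo 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can test independence by cutting the ranked sample into an $m\times m$ table and maximizing Pearson's statistic, either over all partitions or over those defined by $m-1$ observations. Both distribution-free tests have been stated to be consistent for every fixed $m$. We ask which partition attains the maximum. Under independence or weak dependence it uses its lines to enclose a few individual observations, at a cost of three free parameters each. We deduce that both tests are consistent if and only if $m\not\equiv1\pmod 3$. For $m=4,7,10,\ldots$ there are fixed smooth alternatives against which the limiting power exceeds the level by as little as we please. In one of the two remaining residue classes, the tests detect departures of larger order than $(\log N/N)^{1/2}$. In the other, for $m\ge3$, the detection boundary is exactly $(\log N/N)^{1/4}$.

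Keywords: Maximally selected chi-square; Rank test; Statistical independence; Random permutation; Detection boundary.

## 1 Introduction

Dependence between two continuous random variables is often assessed by grouping $N$ paired observations into a contingency table. The result depends on where the cuts are made, so it is natural to try all cuts and keep the largest score. If the cuts are made on ranks, the null distribution of the maximum can be tabulated and the level is controlled. The power is another matter, because the partition with the largest score need not be one that reveals the dependence. This paper determines what that partition looks like for Pearson's score, and what follows for the test.

### 1.1 Review of partition-based tests of independence

The tests of Hoeffding (1948) and Blum et al. (1961) aggregate over $2\times2$ partitions. Thas and Ottoy (2004) averaged Pearson's statistic over finer ones, and Reshef et al. (2011) maximized a normalized mutual information. Heller et al. (2016) studied sums and maxima of the Pearson and likelihood ratio scores over two families of $m\times m$ partitions, the all derived partitions (ADP) and the data derived partitions (DDP).

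Their Theorem 2.2 (arXiv numbering; also Theorem 3.1 of Heller et al., 2013) states that all these tests are consistent for fixed $m$ and for $m=o(\sqrt N)$. For the maximum, the proof applies an exponential chi-square tail bound to each partition. This step fails for Pearson's score: a cell one rank wide and one rank high is occupied with probability about $1/N$, and its score is then about $N$. We show that the conclusion itself is false for every third $m$, and we prove it for all other fixed $m$.

### 1.2 Review of maximally selected chi-square statistics

Miller and Siegmund (1982) obtained a Gaussian-process limit for one cutpoint kept away from the extremes. Extensions include Betensky and Rabinowitz (1999) and the exact two-cutpoint distribution of Boulesteix and Strobl (2007). In these papers the categories of one variable are fixed.

Without trimming, the standardized univariate empirical process has an extreme value limit (Eicker, 1979; Jaeschke, 1979). Closest in spirit to our work is Einmahl (1996), who showed that the limit changes in higher dimensions, where it is governed by small occupied orthants. The unreliability of Pearson's statistic at small expected counts is also well known (Haberman, 1988). To our knowledge, the unrestricted maximum with several cuts in both variables has not been analyzed in this light, and its periodicity in $m$ has not been noticed.

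### 1.3 Overview of this paper

Section 2 states the results on consistency, null behavior and local power. Section 3 describes the maximizing partitions and explains the modulus three. Section 4 discusses remedies and open questions. The proofs of the theorems are in the appendices.

## 2 The maximum statistics

We observe $N$ independent copies of a pair $(X,Y)$ that has a joint density. Only ranks are used, so we take both margins to be uniform on $[0,1]$ and write $c$ for the joint (copula) density. The null hypothesis is $H_0:c=1$. The partition size $m\ge2$ is fixed.

**The partitions.** An ADP partition has $m-1$ vertical and $m-1$ horizontal lines, placed in distinct gaps between consecutive ranks. A DDP partition has a vertical and a horizontal line through each of $m-1$ observations. We call these observations *anchors*; they are not counted in the table. Let $d$ be the number of anchors, so $d=0$ for ADP and $d=m-1$ for DDP, and put $n=N-d$.

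**The scores.** The *width* of a column and the *height* of a row are the numbers of counted observations in them. A cell $C$ of width $w$ and height $h$ has *area* $a_C=wh$, expected count $e_C=a_C/n$ and observed count $o_C$. Cells of area zero are omitted. With $t_C=(o_C-e_C)^2/e_C$ and $\phi_C=o_C^2/a_C$, the score of a partition $\mathcal I$ is
$$T^{\mathcal I}=\sum_C t_C=n\Big(\sum_C\phi_C-1\Big). \tag{2.1}$$
Its maxima over the two families are $M^{ADP}_{m\times m}$ and $M^{DDP}_{m\times m}$, and $M$ denotes either one. For a fixed $\alpha\in(0,1)$, the test rejects when $M$ exceeds its null $(1-\alpha)$-quantile $q_N$. This is the same as rejecting when the permutation $p$-value is at most $\alpha$.

**Theorem 2.1.** *The following holds for both the ADP and the DDP test.*

1. *If $m\not\equiv1\pmod3$, the power tends to one against every dependent distribution with a joint density.*
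2. *If $m\equiv1\pmod3$, the test is not consistent. There is a constant $K_m$ such that, whenever $|c-1|\le1/2$ and $c=1$ outside a closed square $Q\subset(0,1)^2$ of side $\delta$,*
$$\limsup_{N\to\infty}Pr(M>q_N)\le\alpha+K_m\delta .$$

An example for item 2 is $c(u,v)=1+\frac12\psi\{(u-u_0)/\delta\}\psi\{(v-v_0)/\delta\}$, where $\psi\not\equiv0$ is smooth and supported in $[0,1]$, with $|\psi|\le1$ and $\int\psi=0$. This density satisfies the hypotheses of Theorem 2.2 of Heller et al. (2016).

### 2.1 The null behavior and the local power

The number of partitions is of order $N^L$, where $L=2(m-1)-d$. Write
$$L=3j+r,\qquad r\in\{0,1,2\},\qquad s_N=\sqrt{N\log N}.$$
In both families, $r=0$ exactly when $m\equiv1\pmod3$. The other two residues are interchanged:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $(j,r)$ for ADP | (0,2) | (1,1) | (2,0) | (2,2) | (3,1) | (4,0) |
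| $(j,r)$ for DDP | (0,1) | (0,2) | (1,0) | (1,1) | (1,2) | (2,0) |

**Theorem 2.2.** *For every data set with $N\ge2m$, $M\ge jn$. Under $H_0$:*

1. *If $r=0$, then $M-jn=O_P(1)$.*
2. *If $r=1$, then $M-jn=O_P(\log N)$.*
3. *If $r=2$, then $M-jn=O_P(s_N)$. If also $m\ge3$, then $s_N/(M-jn)=O_P(1)$.*
4. *For $x>0$, $Pr(M^{DDP}_{3\times3}\le xs_N)\to\exp\{-1/(2x^2)\}$.*

For local alternatives, fix a function $g$ with $|g|\le1$ that integrates to zero in each variable and is not almost everywhere zero. Put $G(u,v)=\int_0^u\int_0^vg$.

**Theorem 2.3.** *Let $c=1+\theta_Ng$, where $0<\theta_N\le1/2$.*

1. *If $r=0$, $G\ne0$ almost everywhere, and $\theta_N\sqrt N\to\infty$, the power tends to one.*
2. *If $r=1$ and $\theta_N(N/\log N)^{1/2}\to\infty$, the power tends to one.*
3. *Let $r=2$ and $m\ge3$. The power tends to one if $\theta_N(N/\log N)^{1/4}\to\infty$. Its upper limit is at most $\alpha$ if $\theta_N(N/\log N)^{1/4}\to0$.*

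Theorems 2.2, 2.1 and 2.3 are proved in Appendices B, C and D, respectively. Heller et al. (2016) give efficient algorithms for the DDP maximum with $m=2,3,4$. These three sizes fall into three different regimes.

## 3 The maximizing partitions

Merging rows or columns cannot increase Pearson's statistic, by the Cauchy–Schwarz inequality. Also, since $o_C\le\min(w,h)$,
$$\sum_C\phi_C\le1\quad\text{along any one row or column.} \tag{3.1}$$

A *block* is a nonempty set of observations that is exactly the content of one column and also exactly the content of a union of rows, or the same with rows and columns exchanged. The values $\phi_C$ of its cells sum to one. An observation that forms a block by itself is *isolated*.

Suppose $j$ disjoint blocks are given. Deleting their rows and columns leaves a *residual table*, with $n'$ observations and Pearson statistic $T'$. By (2.1),
$$T^{\mathcal I}-jn=\frac n{n'}T'=\sum_{C\text{ residual}}t_C-\frac{(n-n')^2}n. \tag{3.2}$$

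### 3.1 Isolating observations

We say that a line is *at* an observation if it passes through it or through an adjacent gap.

**Lemma 3.1.** *For every data set with $N\ge2m$, some partition isolates $j$ observations. Moreover:*

1. *If $r\ge1$, it can be chosen with a vertical and a horizontal line at any given observation $p$.*
2. *If $r=2$ and $m\ge3$, there is a set $\mathcal B$ of at most $20m$ observations with the following property. For any two observations $p,p'$, the partition can be chosen so that the anchors and the $j$ isolated observations together consist of $p$, $p'$ and members of $\mathcal B$.*

*Proof.* The *neighbors* of an observation are those adjacent to it in $x$-rank or in $y$-rank. We keep a list of isolated observations, and call an observation *free* if it is neither listed nor an anchor.

For ADP, the leftmost free observation has a line or the boundary immediately to its left. One more vertical line and two horizontal lines isolate it. Likewise, two vertical lines and one horizontal line isolate the lowest free observation. So three lines in each direction add two observations to the list. We repeat this step from the following starting positions.

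- If $r=0$, then $m-1=3j/2$. Start with no lines.
- If $r=1$, then $m-1=2+3(j-1)/2$. Start by isolating $p$.
- If $r=2$, then $m-1=1+3j/2=4+3(j-2)/2$. Start with one line in each direction at $p$, or, for item 2, by isolating $p$ and $p'$.

For DDP, a counted observation is isolated exactly when all its neighbors are anchors, so no free observation has a listed neighbor. The left neighbor of the leftmost free observation, if it exists, is therefore an anchor. Hence at most three new anchors isolate that observation. Since $m-1=3j+r$, we may start with up to $r$ prescribed anchors and take $j$ such steps.

Finally, put leftover lines in unused gaps and leftover anchors on the leftmost free observations. Take $\mathcal B$ to consist of the $2m$ leftmost and $2m$ lowest observations and their neighbors. ∎

With (3.2), this gives $M\ge jn$.

### 3.2 The structure of the maximizer

Under weak dependence, the construction above cannot be substantially improved.

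**Theorem 3.1.** *Suppose $|c-1|\le\theta\le1/2$, where $c$ and $\theta$ may depend on $N$. With probability tending to one, every partition with $T^{\mathcal I}\ge jn$, and hence every maximizer, has the following properties.*

1. *It has $j$ occupied cells of area at most $256m^2$, no two in the same row or column.*
2. *If $\theta\to0$, it has $j$ disjoint blocks of at most $8m$ observations each.*

The proof is in Appendix A. The idea is that a tiny occupied cell requires a narrow column, a short row, and an observation where they cross. Each requirement costs a factor $1/N$. Of the roughly $N^L$ partitions, only about $N^{L-3j}=N^r$ can compete for the maximum. When $r=0$ their number stays bounded, and all of them may miss the dependence. When $r=2$ they are numerous enough to produce one further cell with a score of order $s_N$.

**Remark 3.1.** Consider $M^{ADP}_{4\times4}$ under $H_0$. With probability tending to one both blocks are single observations, since a third observation costs another factor $1/N$ in Lemma A.3. Three lines can isolate two observations in one coordinate only if they are adjacent or one of them is extreme. Outside an event of probability $O(1/N)$, each admissible pair uses all six lines and is of one of three kinds:

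- an $x$-extreme and a $y$-extreme observation (4 pairs);
- an observation extreme in one coordinate and its neighbor in the other (8 pairs);
- two observations adjacent in both coordinates.

The number of pairs of the last kind is asymptotically Poisson with mean 2 (Wolfowitz, 1944). So the search over $\binom{N-1}{3}^2$ partitions reduces to about fourteen $2\times2$ tables at random locations.

**Remark 3.2.** Consider ADP partitions of size $m_x\times m_y$, with $2\le m_x\le m_y$. If $m_y\ge2m_x-1$, the $m_x-1$ leftmost observations can be isolated. By (3.1), the maximum then equals $(m_x-1)N$ for every data set.

Otherwise put $L=m_x+m_y-2$. For $r=0,1,2$, the starting positions in Lemma 3.1 use $0,2,1$ lines in each direction. The numbers $a,b$ of remaining lines satisfy $a\le b\le2a$ and $3\mid a+b$, so $(a,b)$ is a sum of steps $(1,2)$ and $(2,1)$. The counting arguments are unchanged. Thus Theorem 2.1 carries over, and the test is consistent exactly when $m_x+m_y\not\equiv2\pmod3$.

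## 4 Discussion

Our counterexamples concern the Pearson maximum at a single partition size. They do not affect the summation statistics that Heller et al. (2016) recommend. The minimum $p$-value over $m=2,\ldots,m_{\max}$, with $m_{\max}$ fixed, also remains consistent, by Bonferroni's inequality and the case $m=2$.

Their claim for the likelihood ratio maximum is correct too, by the usual method of types. Under $H_0$, a given table with likelihood ratio score $T$ arises with probability at most $(n+1)^{2m}e^{-T}$. For $m=o(\sqrt N)$ there are at most $\binom{n+m^2}{m^2}=e^{o(N)}$ tables, so the null maximum is $o_P(N)$. Under dependence, a suitable $2\times2$ coarsening already has a score of order $N$.

For fixed $m$, Pearson's score can be repaired by very light trimming. Admit only partitions whose cells all have area at least $A_N$, where $A_N\to\infty$ and $A_N=o(N^2)$. Lemma A.2 shows that the null maximum is then $o_P(N)$, which restores consistency. The expected counts may still tend to zero.

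We have not determined whether the untrimmed Pearson maximum is consistent when $m$ grows with $N$. We also do not claim that the logarithmic factors for $r=1$ are sharp.

## Appendix A. Proof of Theorem 3.1

Let $\pi(i)$ be the $y$-rank of the observation with $x$-rank $i$, and let $\ell=\log N$. The letter $K$ denotes constants that depend only on $m$, and "whp" means with probability tending to one. In this appendix $|c-1|\le\theta\le1/2$.

### A.1 Three lemmas

**Lemma A.1.** *For fixed $k$, the probability that $\pi$ takes given values at $k$ given distinct arguments is $O(N^{-k})$.*

*Proof.* Given the order statistics of both coordinates, the probability that $\pi=\sigma$ is proportional to $\prod_ic(x_{(i)},y_{(\sigma(i))})$. Exchanging two values of $\sigma$ changes this product by a factor of at most 9. So, given any $t$ values of $\pi$, each possible value at another argument has conditional probability at most $9/(N-t)$. ∎

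**Lemma A.2.** *Whp the following hold simultaneously.*

1. *If an open interval $I$ has its endpoints among $0$, $1$ and the observed $x$-values, and contains $w\ge1$ of these values, then $\big|w-N|I|\big|\le K\ell\sqrt w$. The same holds for $y$.*
2. *Every cell of every partition has $t_C\le2\theta^2e_C+K\ell^4(1+1/e_C)$.*
3. *Every cell with $a_C\le\sqrt N$ has $o_C\le8$.*

*Proof.* Each cell corresponds to a product $I\times J$ of such intervals, determined by at most four observations. Condition on these, apply Bernstein's inequality to the others, and take a union bound over the $O(N^4)$ choices. Whp, every set $S$ of the form $I\times J$, $I\times[0,1]$ or $[0,1]\times J$ then has a count within $K(\sqrt{\lambda\ell}+\ell)$ of $\lambda=N\int_Sc$. For $S=I\times[0,1]$ this gives $\lambda\le2w+K\ell$, and item 1 follows.

Since $w,h\le N$, item 1 gives $\big|N|I||J|-e_C\big|\le K\ell^2(\sqrt{e_C}+1)$. For $S=I\times J$ we also have $\big|\lambda-N|I||J|\big|\le\theta N|I||J|$. Therefore
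$$|o_C-e_C|\le\theta e_C+K\ell^2(\sqrt{e_C}+1),$$
which gives item 2.

By Lemma A.1, a given rank rectangle of area at most $\sqrt N$ contains nine observations with probability $O(N^{-9/2})$. There are at most $N^4$ rank rectangles, so item 3 follows. ∎

A *layout* is a vector of $m$ widths and a vector of $m$ heights, each summing to $n$. It determines the rank positions of all lines. For DDP, a layout is a partition only if $\pi$ maps the $d$ vertical positions onto the $d$ horizontal ones.

**Lemma A.3.** *Prescribe the values of $b\le m-1$ specified widths and $b'\le m-1$ specified heights. Let $C_1,\ldots,C_k$ be cells in these rows and columns, with repetitions allowed and $k$ fixed. The expected number of such partitions having distinct observations in $C_1,\ldots,C_k$ is*
$$O\Big(N^{L-b-b'}\prod_{i=1}^k\frac{a_{C_i}}N\Big).$$

*Proof.* There are $O(N^{2(m-1)-b-b'})$ layouts. For each, the anchors and the $k$ observations can be positioned in at most $d!\prod_i a_{C_i}$ ways. Each way has probability $O(N^{-d-k})$ by Lemma A.1. ∎

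### A.2 Completion of the proof

Call a set of occupied cells in distinct rows and columns a *matching*. By König's theorem, the size of the largest matching in a set of occupied cells equals the smallest number of rows and columns that cover the set.

Apply Lemma A.2(2) to cells of area greater than $\sqrt N$. To the others apply $t_C\le n\phi_C+e_C$ and Lemma A.2(3). Whp, uniformly over partitions and over $1\le A\le\sqrt N$,
$$\frac{T^{\mathcal I}}n\le\sum_{a_C\le A}\phi_C+\frac{64m^2}A+2\theta^2+o(1). \tag{A.1}$$

For item 1, take $A=256m^2$. If $T^{\mathcal I}\ge jn$, the sum in (A.1) exceeds $j-1$. By (3.1), its occupied cells cannot be covered by fewer than $j$ rows and columns. They therefore contain a matching of size $j$.

For item 2, take $A=N^{1/(6m)}$ and call a cell *small* if $a_C\le A$. Note that $j+1\le m-1$. By Lemma A.3, the expected number of partitions with a matching of $j+1$ small cells is
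$$O\big(A^{3(j+1)}N^{L-3(j+1)}\big)=O(N^{-1/2}).$$
So whp the occupied small cells of every partition are covered by at most $j$ rows and columns.

Now let $T^{\mathcal I}\ge jn$. By (A.1), the sum of $\phi_C$ over small cells is at least $j-o(1)$. By (3.1), the cover has exactly $j$ members, the sum along each is $1-o(1)$, and any small cell lying in two members has $\phi_C=o(1)$.

Consider one member, say a column of width $w$. Give each of its observations the weight $o_C/h$ if it lies in a small cell $C$ of height $h$, and the weight zero otherwise. The sum of $\phi_C$ over the small cells of the column is the average weight. At most $8m$ weights are nonzero, so $w\le8m$ for large $N$. Since $o_C\le8$, each weight is either 1 or at most $8/9$. An average of $1-o(1)$ thus forces all weights to equal 1.

The content of the column is therefore a block. Its occupied cells are small and have $\phi_C\ge1/(8m)$, so none of them lies in a second member of the cover. Hence the $j$ blocks are disjoint. ∎

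## Appendix B. Proof of Theorem 2.2

A *marked partition* is a partition together with $j$ disjoint blocks of at most $8m$ observations each. If $\theta\to0$, Theorem 3.1 shows that whp $M$ is attained at a marked partition. Each block supplies a bounded width, a bounded height and an occupied cell of bounded area. Marking therefore replaces $N^L$ by $N^r$ in Lemma A.3.

### B.1 The cases $r=0$ and $r=1$

Fix a layout, the rows and columns of the blocks, and the positions of the anchors and block observations. Given the layout, there are $O(1)$ such choices. Each fixes at least $d+j$ values of $\pi$, and under $H_0$ the rest of $\pi$ is conditionally uniform. A residual cell of width $w$ and height $h$ then has a hypergeometric count $o$ with mean $e=wh/n'$, and contributes $t'_{w,h}=(o-e)^2/e$ to $T'$.

We count layouts as in Lemma A.3, prescribing $j+1\le m-1$ widths and as many heights. With (3.2), this gives
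$$Pr(M-jn>2m^2x)\le o(1)+KN^{r-2}\max_{n-8mj\le n'\le n}\ \sum_{1\le w,h\le n'}Pr(t'_{w,h}>x). \tag{B.1}$$
A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Thus $E(o-e)^2\le e$, $E(o-e)^4\le e+3e^2$, and Bernstein's inequality applies.

For $r=0$, each probability in the sum is at most $1/x$. So (B.1) is at most $K/x+o(1)$, which proves item 1.

For $r=1$, take $x=y\ell$ with $y\ge100$. At most $2a\ell$ of the pairs $(w,h)$ have $wh\le a$. We split the sum into three parts.

- The terms with $e\le1$ total at most $2N\ell/x=2N/y$.
- The terms with $1<e\le\ell$ are each at most $4/x^2$, by the fourth moment. They total at most $8N/y^2$.
- The terms with $e>\ell$ are each at most $2\exp\{-\frac38\min(x,\sqrt{xe})\}\le2N^{-3}$, by Bernstein's inequality.

So (B.1) is at most $K/y+o(1)$, which proves item 2.

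### B.2 The upper bound for $r=2$

Let $A^*$ be the smallest area of an occupied residual cell in any marked partition. The next lemma covers local alternatives as well, for use in Appendix D.

**Lemma B.1.** *Let $r=2$, $|c-1|\le\theta$ and $N\theta^2=o(s_N)$. Then $M-jn=N/A^*+o_P(s_N)$. Moreover, for $0\le y<y'$,*
$$\limsup_{N\to\infty}Pr(y<s_NA^*/N\le y')\le Ky'(y'-y). \tag{B.2}$$

*Proof.* Every occupied cell has $t_C\ge n/a_C-2$. So (3.2) gives $M-jn\ge N/A^*-O(1)$.

For the reverse bound, put $A=N^{3/5}$. By Lemma A.2, whp the cells of area greater than $A$ contribute at most $2\theta^2n+KN^{2/5}\ell^4=o(s_N)$ to any partition.

Next we count marked partitions with two observations in residual cells of area at most $A$. The observations share a cell, share only a row or a column, or share neither. By Lemma A.3, the expected number is at most a constant times
$$\sum_{wh\le A}\Big(\frac{wh}N\Big)^2+\frac1N\sum_{w\le A}\Big(\sum_{h\le A/w}\frac{wh}N\Big)^2+\frac1{N^2}\Big(\sum_{wh\le A}\frac{wh}N\Big)^2=O\Big(\frac{A^3\ell}{N^2}+\frac{A^4}{N^3}+\frac{A^4\ell^2}{N^4}\Big),$$
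which tends to zero. The lemma applies because the prescribed widths sum to $o(N)$ and so cannot be all $m$ widths, and likewise for heights.

Thus whp the residual cells of area at most $A$ hold at most one observation in each marked partition. They contribute at most $N/A^*+O(1)$, and (3.2) gives the first claim.

Finally, put $a=yN/s_N$ and $a'=y'N/s_N$. For large $N$, at most $(a'-a)\ell+a'$ pairs have $a<wh\le a'$. By Lemma A.3, the probability in (B.2) is at most
$$K\sum_{a<wh\le a'}\frac{wh}N\le\frac{Ka'\{(a'-a)\ell+a'\}}N=Ky'(y'-y)+o(1).\qquad∎$$

Taking $y=0$ proves the upper bound in item 3.

### B.3 The lower bound and the limit law

Assume $H_0$. Call $(p,z,p')$ a *triple* if $p$ is to the left of $p'$ and the observation $z$ lies inside the rectangle with opposite corners $p,p'$. Let $\xi,\eta$ be the side lengths of this rectangle in the unit square. Fix $y>0$ and $0<\gamma<1/4$. Put $\xi_0=N^{\gamma-1}$ and $\beta=y/(Ns_N)$, and let $W$ count the triples with $\xi,\eta\ge\xi_0$ and $\xi\eta\le\beta$.

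Both sides of a counted triple are at most $\beta/\xi_0=o(N^{-1/2-\gamma})$. Hence
$$EW\sim2N^3\iint_{\xi,\eta\ge\xi_0,\ \xi\eta\le\beta}\xi\eta\,d\xi\,d\eta\sim N^3\beta^2\log(\beta/\xi_0^2)\to y^2(\tfrac12-2\gamma).$$

We use Theorem 1 of Arratia et al. (1989). It applies to a sum of indicators, each independent of the family outside its neighborhood. The total variation distance from the Poisson law with the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums the products of the means over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs.

Index the indicators by three-element sets of observations, and let two sets be neighbors if they intersect. Then $b_1=O(N^5N^{-6})$. Given a counted triple, any other counted triple that meets it needs one or two further observations within distance $O(N^{-1/2-\gamma})$. So $b_2=O(N^{-2\gamma})$. Consequently $W$ is asymptotically Poisson with mean $y^2(\frac12-2\gamma)$, and whp the counted triples are disjoint. By Lemma A.2(1), whp their rectangles have rank areas $(1+o(1))N^2\xi\eta$.

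Let $r=2$ and $m\ge3$, and take $\gamma=1/8$. If $W>20m$ and the triples are disjoint, one of them has $z\notin\mathcal B$. Lemma 3.1(2) then gives a marked partition in which $z$ lies in a residual cell inside the rectangle of $p,p'$. Thus $A^*\le(1+o(1))yN/s_N$. The limit of $Pr(W>20m)$ tends to one as $y\to\infty$, so Lemma B.1 completes item 3.

For item 4, we have $j=0$, and $A^*$ is the smallest area of an occupied cell in any $3\times3$ DDP partition. Put $a=yN/s_N$ and consider occupied cells of area at most $a$.

- A corner cell requires an observation at one of $O(a\ell)$ rank positions. This has probability $O(a\ell/N)\to0$.
- Consider the cell in the left column and middle row, with width $w$. The anchor of $x$-rank $w+1$ must be within $a/w$ in $y$-rank of one of the $w$ observations to its left. Summing over $w\le a$ gives probability $O(a^2/N)\to0$. The other three edge cells are symmetric.
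- Central cells with $\min(w,h)\le2N^\gamma$ have expected number at most $K\sum_{w\le2N^\gamma}a^2/(wN)\le K\gamma y^2+o(1)$, by Lemma A.3.

Whp any other such central cell gives a triple counted by $W$, once $y$ is increased by an arbitrarily small amount. Conversely, every triple gives an occupied central cell. Letting $\gamma\to0$, we obtain $Pr(s_NA^*/N>y)\to e^{-y^2/2}$. Item 4 follows from Lemma B.1. ∎

## Appendix C. Proof of Theorem 2.1

### C.1 Consistency for $r\ne0$

Let $F$ be the joint distribution function and put $D(u,v)=F(u,v)-uv$. Suppose a partition isolates $j$ observations, has a vertical line at an observation with abscissa $u$, and has a horizontal line at one with ordinate $v$. Merge its residual table into a $2\times2$ table along these two lines.

The merged table has Pearson statistic at least $16n'\hat D^2$, where $\hat D$ is the lower left proportion minus the product of its marginal proportions. This $\hat D$ differs by $O(1/N)$ from its full-sample version at $(u,v)$. The empirical distribution function is within $O_P(N^{-1/2})$ of $F$ in supremum norm, uniformly in $F$ (Kiefer, 1961). So (3.2) gives
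$$\sqrt{M-jn}\ge4\sqrt n\,|D(u,v)|-O_P(1), \tag{C.1}$$
uniformly in the partition and in $c$. If $r\ge1$, Lemma 3.1 allows $(u,v)$ to be any observation.

Under dependence, $Pr\{D(X,Y)\ne0\}>0$. This is classical (Hoeffding, 1948; Yanagimoto, 1970), and the proof is short. An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this to $D$ as a function of $u$, and then to $\int_0^v\{c(u,t)-1\}dt$ as a function of $v$. It follows that $c=1$ almost everywhere on $\{D=0\}$. If $D(X,Y)=0$ almost surely, then $c\in\{0,1\}$ almost everywhere, and $\int c=1$ forces $c=1$.

Hence, for some $\epsilon>0$, whp some observation has $|D|>\epsilon$. By (C.1), whp $M-jn\ge\epsilon^2N$. Theorem 2.2 gives $q_N-jn=O(s_N)$, which proves item 1.

### C.2 Inconsistency for $r=0$

Write $Q=I\times J$. Take a sample from $c$ and redraw each observation that lies in $Q$ uniformly in $Q$. Since $c=1$ outside $Q$, the result is a null sample. Let $M^0$ be its statistic.

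Choose closed intervals $I',J'\subset(0,1)$ of length at most $2\delta$ whose interiors contain $I$ and $J$. Whp all observations with $x\in I$ have $x$-rank in $NI'$, and likewise for $J$. Call a partition *exposed* if, in rank coordinates, it has a vertical line in $NI'$ or a horizontal line in $NJ'$. If a partition is not exposed, the redrawing moves no anchor and moves no observation across a line. So its table is unchanged. By Theorem 3.1(1), whp either $M\le M^0$, or some exposed partition has a matching of $j$ cells of area at most $256m^2$.

We count the latter partitions as in Lemma A.3. Fix the index of a vertical line and its position in $NI'$, which can be done in $O(\delta N)$ ways. The widths on each side of this line have a prescribed sum of order $N$. For large $N$, each side therefore contains a column other than the $j$ narrow ones. This leaves $O(N^{m-2-j})$ width vectors, a factor $N$ fewer than without the prescribed line. Horizontal lines are treated in the same way.

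The expected number of these partitions is thus at most $K\delta N\cdot N^{L-3j-1}=K\delta$. Hence
$$Pr(M>q_N)\le Pr(M^0>q_N)+K\delta+o(1)\le\alpha+K\delta+o(1).\qquad∎$$

## Appendix D. Proof of Theorem 2.3

### D.1 The power tends to one

Here $D=\theta_NG$, where $G$ is continuous and not identically zero. Let $r\ge1$. For some $\epsilon>0$, whp an observation falls in the open set $\{|G|>\epsilon\}$. Then (C.1) gives
$$\sqrt{M-jn}\ge4\epsilon\theta_N\sqrt n-O_P(1).$$
By Theorem 2.2, $q_N-jn$ is $O(\ell)$ for $r=1$ and $O(s_N)$ for $r=2$. This proves item 2 and the first half of item 3.

For $r=0$, apply (C.1) to the partition built in Lemma 3.1. For ADP, let $v$ be the ordinate of the leftmost observation and $u$ the abscissa of the lowest other observation. For DDP, let $(u,v)$ be a $y$-neighbor of the leftmost observation.

In either case, Lemma A.1 shows that the ranks of $(u,v)$ take any given pair of values with probability $O(N^{-2})$. Ranks divided by $N$ approximate the coordinates uniformly. So $\limsup Pr\{|G(u,v)|\le\epsilon\}$ is at most $K$ times the Lebesgue measure of $\{|G|\le2\epsilon\}$, which tends to zero with $\epsilon$. Since $q_N-jn=O(1)$, item 1 follows.

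### D.2 No power below the boundary

Let $r=2$, $m\ge3$ and $N\theta_N^2=o(s_N)$. Constants may now depend on $g$ and $\alpha$. Take a sample from $c$. Independently replace each observation, with probability $(c-1)_+/c\le\theta_N$ evaluated at its location, by a draw from the bounded density $g_-/\int g_-$. The new sample has density $\min(c,1)+\theta_Ng_-=1$. Let $M^0$ be its statistic.

Using only the first sample, choose a marked partition and an observation $z$ in a residual cell of area $A^*$. Keep its lines fixed in the unit square. By Lemma A.2(1), whp every column of width $w\ge1$ has length at most $Kw\ell/N$, and likewise for rows. Conditionally on such a sample:

- the probability that $z$, an anchor or a block observation is replaced is $O(\theta_N)$;
- the expected number of new observations in a column of width $w\ge1$ is $O(\theta_N\ell w)$, and likewise for rows.

Since $\theta_N\ell\to0$, whp the anchors, the blocks and $z$ all persist. By Markov's inequality, the new area of the cell of $z$ is at most $(1+o_P(1))A^*$. If an ADP row or column has become empty, its redundant line can be moved to an unused gap, which does not lower the score. By (3.2),
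$$M^0-jn\ge(1-o_P(1))N/A^*-O(1).$$

Put $Z=(M-jn)/s_N$, $Z^0=(M^0-jn)/s_N$ and $\zeta_N=(q_N-jn)/s_N$. Lemma B.1 now gives $Z\le Z^0+o_P(1)$. Hence, for $\epsilon>0$,
$$Pr(Z>\zeta_N)\le\alpha+Pr(\zeta_N-\epsilon<Z^0\le\zeta_N)+o(1).$$
By Theorem 2.2(3), $\zeta_N$ is eventually bounded away from zero and infinity. Along any subsequence on which it converges, Lemma B.1 under $H_0$ bounds the last probability by $O(\epsilon)+o(1)$ for small $\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
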